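# A Short Proof of the Regret Bounds for Adaptive Subgradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the regret bounds of Duchi, Hazan and Singer for AdaGrad. It covers diagonal and full matrices, dual averaging and mirror descent, composite objectives, arbitrary convex domains, and singular proximal matrices. The proof rests on one observation: along an eigenvector of the sum or of the difference of two consecutive AdaGrad matrices, the matrix recursion is exactly the scalar one. This follows from the Pythagorean theorem, and it replaces the operator concavity, matrix derivatives, inverses and dual norms of earlier analyses. As a by-product we halve the offset required by dual averaging, and we show that it cannot be lowered further.

**Keywords:** AdaGrad, subgradient methods, online learning, regret bounds, matrix square root

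## 1. Introduction

The gradients met in a learning problem are often large in some directions and small or rare in others. The AdaGrad algorithm of Duchi et al. (2011) responds by scaling its steps with the square root of the accumulated outer products of the gradients. When only the diagonal is kept, the analysis comes down to an inequality between numbers. When the full matrix is kept, consecutive roots need not commute, and the standard analyses turn to the theory of matrix functions.

We show that the inequality between numbers suffices in both cases. Informally, each round of the full matrix algorithm can be analyzed like a round of the diagonal algorithm, provided it is written in a suitable basis. The only theorem about matrices that we use is the spectral theorem.

### 1.1 The Algorithm and Its Regret

All matrices are real and symmetric. We write $A\preceq B$ when $B-A$ is positive semidefinite, and $\|v\|_A^2=\langle v,Av\rangle$ for $A\succeq0$.

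Let $\mathcal X\subseteq\mathbb R^d$ be convex and let $\varphi:\mathcal X\to\mathbb R$ be a convex regularizer. (For an extended-valued regularizer, intersect $\mathcal X$ with its domain.) In round $t$ the learner plays $x_t\in\mathcal X$ and observes a subgradient $g_t\in\partial f_t(x_t)$ of a convex loss $f_t$. Its regret against $x^*\in\mathcal X$ is

$$R_\phi(T)=\sum_{t=1}^T\big[f_t(x_t)+\varphi(x_t)-f_t(x^*)-\varphi(x^*)\big].\tag{1}$$

Fix a stepsize $\eta>0$ and an offset $\delta\ge0$. Put $G_t=\sum_{\tau\le t}g_\tau g_\tau^\top$ and $H_t=\delta I+S_t$, where $S_0=0$ and

$$S_t=\operatorname{diag}(G_t)^{1/2}\ \ \text{(diagonal)}\qquad\text{or}\qquad S_t=G_t^{1/2}\ \ \text{(full)}.\tag{2}$$

Abbreviate $\ell_t(x)=\eta\langle g_t,x\rangle+\eta\varphi(x)$. AdaGrad takes $x_{t+1}$ to be a minimizer over $\mathcal X$ of a function $F_t$. The *primal-dual subgradient* update, also called dual averaging, uses

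$$F_t(x)=\sum_{\tau=1}^t\ell_\tau(x)+\tfrac12\|x\|_{H_t}^2,\tag{3}$$

and the *composite mirror descent* update uses

$$F_t(x)=\ell_t(x)+\tfrac12\|x-x_t\|_{H_t}^2.\tag{4}$$

These are the algorithms in Figures 1 and 2 of Duchi et al. (2011), with the objective in (3) multiplied by $t$. As in that paper, the minimizers are presumed to exist, and the initial point $x_1=0$ minimizes $\varphi$ over $\mathcal X$. When $H_t$ is singular, any minimizer may be chosen.

### 1.2 Outline of Results

The main result of Duchi et al. (2011) consists of their Theorems 5 and 7, which give one bound for each choice of matrix and update. We give our versions the same numbers. Let $\|\cdot\|$ be the $\ell_\infty$ norm in the diagonal case and the $\ell_2$ norm in the full case, and let $L=\max_{t\le T}\|g_t\|$. All four of our bounds read

$$R_\phi(T)\le\frac{\delta}{2\eta}\|x^*\|_2^2+\frac{D^2}{2\eta}\operatorname{tr}(S_T)+\eta\operatorname{tr}(S_T).\tag{5}$$

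For update (3) we have $D=\|x^*\|$ and require $\delta\ge L/2$. For update (4) we have $D=\max_{t\le T}\|x^*-x_t\|$ and allow any $\delta\ge0$.

These compare with the original statements as follows.

- The two original primal-dual bounds require $\delta\ge L$, and their first two terms are twice those of (5).
- The original full matrix mirror descent bound is (5) with the first term doubled.
- The original diagonal mirror descent bound is (5) without the first term. It must be read with $\delta=0$, where it agrees with (5), because it is false for every $\delta>0$ (Appendix B.1).

The smaller coefficients are only a matter of bookkeeping. The smaller threshold for $\delta$ comes from the new argument and is optimal (Appendix B.2). Substituting into (5) gives, for instance, the following.

**Corollary 1** *Let $\|x^*\|_2\le r$, where $r>0$. The full matrix update (3) with $\delta=L/2$ and $\eta=r/\sqrt2$ satisfies*

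$$R_\phi(T)\le\sqrt2\,r\left(\operatorname{tr}(G_T^{1/2})+L/4\right).$$

### 1.3 The Idea and a Motivating Example

In one dimension the recursion is $s_t^2=s_{t-1}^2+g_t^2$, so $g_t^2=(s_t-s_{t-1})(s_t+s_{t-1})$. The first factor telescopes over $t$, and the second is comparable to the curvature of the proximal term. The regret bound follows from this factorization.

For full matrices the recursion is $S_t^2=S_{t-1}^2+g_tg_t^\top$, and the factorization fails in general. One instance of the recursion is

$$S_{t-1}=\begin{bmatrix}4&-4/3\\-4/3&5\end{bmatrix},\qquad g_t=\begin{bmatrix}3\\12\end{bmatrix},\qquad S_t=\begin{bmatrix}5&4/3\\4/3&13\end{bmatrix}.$$

The two matrices do not commute, yet their diagonal entries obey the scalar recursion: $5^2=4^2+3^2$ and $13^2=5^2+12^2$. The reason is that their off-diagonal entries agree up to sign, and so contribute equally to the diagonals of the squares. We can always arrange this, by diagonalizing either $S_t+S_{t-1}$ or $S_t-S_{t-1}$. The proof uses each choice once.

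### 1.4 Related Work

AdaGrad was introduced by Duchi et al. (2011) and, in a closely related form, by McMahan and Streeter (2010). Short treatments of the diagonal case appear in McMahan (2017) and Orabona (2019). The simplest complete analysis of the full matrix case that we know is that of Gupta et al. (2017). They view $S_t^{-1}$, suitably scaled, as the solution of a minimization problem over positive definite matrices and apply the be-the-leader lemma of Kalai and Vempala (2005). They treat mirror descent with $\varphi=0$ and remark that the method also applies to dual averaging. Xie et al. (2025) extend their approach to matrix subalgebras, and Hazan (2019, Chapter 5) gives a textbook account of AdaGrad.

A proof of the full theorem has four things to do with the matrices. Table 1 lists them.

| Task | Duchi et al. (2011) | Gupta et al. (2017) | This paper |
|---|---|---|---|
| Show $S_{t-1}\preceq S_t$ | Their Lemma 13 | Löwner–Heinz theorem, cited | Lemma 6, for the difference |
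| Bound the gradient terms | Their Lemmas 8, 10 and 14, with operator concavity cited | Be-the-leader, and a matrix minimization solved by differentiation | Lemma 6, for the sum |
| Absorb the one-round lag of update (3) | Their Lemma 9, with order reversal under inversion cited | Not carried out | Same line as the first task |
| Allow singular matrices | Pseudo-inverses and limits | Avoided by adding $\epsilon I$ to $G_t$ | No separate case |

*Table 1: How each proof handles full matrices.*

Several of our ingredients are known. Testing $A^2-B^2$ on eigenvectors of $A-B$ is a classical device, found in Powers and Størmer (1970) and in the usual proof that the square root is monotone. Both inequalities in (6) below are classical as well (Bhatia, 1997, Chapters V and X). Our Lemma 4 is a one-step form of the scalar summation lemma that Duchi et al. attribute to Auer and Gentile (2000). The telescoping arguments in Appendix A are the standard ones for the two updates (Xiao, 2010; Duchi et al., 2010), arranged around the next iterate as in Joulani et al. (2017).

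The closest precedent for our inequality (7) is the identity

$$\operatorname{tr}\big((A+B)^{-1}(A^2-B^2)\big)=\operatorname{tr}(A-B)$$

for positive definite $A$ and $B$. Gratton and Toint (2026, Section 3.1) use it to bound the gradient terms from below in a nonconvex analysis. It implies (7) when the matrices are invertible. Expanding $\operatorname{tr}((A-B)A^{-1}(A-B))\ge0$, which we regard as folklore, is another quick way to bound the gradient terms in that case. Either shortcut leaves the other three tasks of Table 1 to separate arguments.

What we believe is new is to apply the eigenvector device to the sum as well as the difference, and to analyze both updates at the midpoint of $S_{t-1}$ and $S_t$. One lemma then performs all four tasks. None of the cited results is used in our proofs.

## 2. Adaptive Proximal Functions

We first isolate what the two updates need from the matrices $S_t$. Define the increment and the midpoint

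$$\Delta_t=S_t-S_{t-1},\qquad M_t=\tfrac12(S_t+S_{t-1}).$$

We ask that, for a number $L$ and all $1\le t\le T$,

$$0\preceq\Delta_t\preceq LI,\tag{6}$$

$$\langle g_t,v\rangle\le\operatorname{tr}(\Delta_t)+\tfrac12\|v\|_{M_t}^2\quad\text{for all }v\in\mathbb R^d.\tag{7}$$

Condition (7) bounds the cost of playing $x_t$ instead of $x_{t+1}$ by a telescoping trace plus a quadratic term. Mirror descent absorbs the quadratic term when $M_t\preceq H_t$, and dual averaging absorbs it when $M_t\preceq H_{t-1}$. Condition (6) gives the first comparison always and the second when $\delta\ge L/2$. This leads to the next two propositions, whose routine proofs are written out in Appendix A.

**Proposition 2** *Assume (6) and (7). For update (3) with $\delta\ge L/2$ and every $x^*\in\mathcal X$,*

$$R_\phi(T)\le\frac{\delta}{2\eta}\|x^*\|_2^2+\frac1{2\eta}\|x^*\|_{S_T}^2+\eta\operatorname{tr}(S_T).$$

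**Proposition 3** *Assume (6) and (7). For update (4) with $\delta\ge0$ and every $x^*\in\mathcal X$,*

$$R_\phi(T)\le\frac{\delta}{2\eta}\|x^*\|_2^2+\frac1{2\eta}\sum_{t=1}^T\|x^*-x_t\|_{\Delta_t}^2+\eta\operatorname{tr}(S_T).$$

## 3. Diagonal Matrices

In one dimension, conditions (6) and (7) are facts about a right triangle.

**Lemma 4** *Let $a,b\ge0$ and $\gamma\in\mathbb R$ satisfy $a^2=b^2+\gamma^2$. Then, for all $w\in\mathbb R$,*

$$0\le a-b\le|\gamma|\qquad\text{and}\qquad\gamma w\le(a-b)+\tfrac14(a+b)w^2.$$

**Proof** The first claim follows from $b^2\le a^2\le(b+|\gamma|)^2$. In the second, the two terms on the right are nonnegative and have product $\gamma^2w^2/4$, so their sum is at least $|\gamma w|$. ∎

In the diagonal case, the $i$th diagonal entry of $S_t$ is $s_{t,i}=(\sum_{\tau\le t}g_{\tau,i}^2)^{1/2}$. Apply Lemma 4 with $a=s_{t,i}$, $b=s_{t-1,i}$, $\gamma=g_{t,i}$ and $w=v_i$. The first claim gives (6) with $L=\max_t\|g_t\|_\infty$. The second, summed over $i$, gives (7).

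A diagonal matrix $A\succeq0$ satisfies $\|v\|_A^2\le\|v\|_\infty^2\operatorname{tr}(A)$, and $\sum_t\operatorname{tr}(\Delta_t)=\operatorname{tr}(S_T)$. Propositions 2 and 3 therefore yield the diagonal theorem.

**Theorem 5** *Let $S_t=\operatorname{diag}(G_t)^{1/2}$, so that $\operatorname{tr}(S_T)=\sum_{i=1}^d(\sum_{t\le T}g_{t,i}^2)^{1/2}$, and let $x^*\in\mathcal X$. Update (3) with $\delta\ge\frac12\max_t\|g_t\|_\infty$ satisfies*

$$R_\phi(T)\le\frac{\delta}{2\eta}\|x^*\|_2^2+\left(\frac{\|x^*\|_\infty^2}{2\eta}+\eta\right)\operatorname{tr}(S_T).$$

*Update (4) with $\delta\ge0$ satisfies*

$$R_\phi(T)\le\frac{\delta}{2\eta}\|x^*\|_2^2+\left(\frac{\max_{t\le T}\|x^*-x_t\|_\infty^2}{2\eta}+\eta\right)\operatorname{tr}(S_T).$$

## 4. Full Matrices

For full matrices we need directions that can play the part of the coordinates. The next lemma supplies them.

**Lemma 6** *Let $A,B\succeq0$ satisfy $A^2=B^2+gg^\top$, and let $e$ be a unit eigenvector of $A-B$ or of $A+B$. Then $a=\langle e,Ae\rangle$, $b=\langle e,Be\rangle$ and $\gamma=\langle g,e\rangle$ satisfy $a,b\ge0$ and $a^2=b^2+\gamma^2$.*

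**Proof** We have $a,b\ge0$ because $A,B\succeq0$. Write $Ae=ae+p$ and $Be=be+q$ with $p$ and $q$ orthogonal to $e$. The hypothesis on $e$ says that $p=q$ or $p=-q$. By the Pythagorean theorem,

$$\gamma^2=\|Ae\|_2^2-\|Be\|_2^2=\big(a^2+\|p\|_2^2\big)-\big(b^2+\|q\|_2^2\big)=a^2-b^2.\qquad∎$$

**Theorem 7** *Let $S_t=G_t^{1/2}$ and let $x^*\in\mathcal X$. Update (3) with $\delta\ge\frac12\max_t\|g_t\|_2$ satisfies*

$$R_\phi(T)\le\frac{\delta}{2\eta}\|x^*\|_2^2+\left(\frac{\|x^*\|_2^2}{2\eta}+\eta\right)\operatorname{tr}(G_T^{1/2}).$$

*Update (4) with $\delta\ge0$ satisfies*

$$R_\phi(T)\le\frac{\delta}{2\eta}\|x^*\|_2^2+\left(\frac{\max_{t\le T}\|x^*-x_t\|_2^2}{2\eta}+\eta\right)\operatorname{tr}(G_T^{1/2}).$$

**Proof** Lemma 6, with $A=S_t$, $B=S_{t-1}$ and $g=g_t$, lets us apply Lemma 4 along any unit eigenvector of $\Delta_t$ or of $M_t$.

A unit eigenvector $e$ of $\Delta_t$ has eigenvalue $a-b$, and $0\le a-b\le|\langle g_t,e\rangle|\le\|g_t\|_2$. This proves (6) with $L=\max_t\|g_t\|_2$.

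Now let $e_1,\dots,e_d$ be an orthonormal eigenbasis of $M_t$, with corresponding numbers $a_i,b_i,\gamma_i$. The eigenvalues of $M_t$ are $(a_i+b_i)/2$, and $\sum_i(a_i-b_i)=\operatorname{tr}(\Delta_t)$ because a trace can be computed in any orthonormal basis. Hence, for $v=\sum_iw_ie_i$,

$$\langle g_t,v\rangle=\sum_i\gamma_iw_i\le\sum_i(a_i-b_i)+\frac14\sum_i(a_i+b_i)w_i^2=\operatorname{tr}(\Delta_t)+\tfrac12\|v\|_{M_t}^2.$$

This proves (7). Both bounds now follow from Propositions 2 and 3, since $\|v\|_C^2\le\|v\|_2^2\operatorname{tr}(C)$ for every $C\succeq0$. ∎

## 5. Conclusions

The regret bounds for AdaGrad follow from two scalar inequalities. For diagonal matrices they are applied along the coordinates, and for full matrices along the eigenvectors of $S_t\pm S_{t-1}$. Because nothing is inverted, singular matrices need no special care.

The argument also covers the block diagonal matrices proposed by Duchi et al. (2011). Partition the coordinates into blocks, and write $v_{[j]}$ for the $j$th block of a vector $v$.

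**Corollary 8** *Let $S_t$ be block diagonal with blocks $(\sum_{\tau\le t}g_{\tau,[j]}g_{\tau,[j]}^\top)^{1/2}$. Then (5) holds for both updates, with $D$, $L$ and the conditions on $\delta$ as in Section 1.2 for the norm $\|v\|=\max_j\|v_{[j]}\|_2$.*

**Proof** The proof of Theorem 7 gives (6) and (7) in each block, and hence for the whole matrix. A block diagonal $C\succeq0$ satisfies $\|v\|_C^2\le\|v\|^2\operatorname{tr}(C)$. Apply Propositions 2 and 3. ∎

Lemma 6 is specific to the square root. We do not know whether other powers of $G_t$, which Gupta et al. (2017) also analyze, admit an equally direct reduction to one dimension.

## Appendix A. Proofs of Propositions 2 and 3

Both proofs start from the same two inequalities. The first is

$$F_t(x)\ge F_t(x_{t+1})+\tfrac12\|x-x_{t+1}\|_{H_t}^2\qquad\text{for all }x\in\mathcal X.\tag{8}$$

To see it, put $y=x_{t+1}$. Since $F_t-\frac12\|\cdot\|_{H_t}^2$ is convex, for $0<\theta<1$ we have

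$$F_t(y)\le F_t\big(\theta x+(1-\theta)y\big)\le\theta F_t(x)+(1-\theta)F_t(y)-\tfrac12\theta(1-\theta)\|x-y\|_{H_t}^2.$$

Subtract $F_t(y)$, divide by $\theta$, and let $\theta\to0$.

For the second, put $u_t=\ell_t(x_{t+1})+\frac12\|x_{t+1}-x_t\|_{M_t}^2$. Then

$$\begin{aligned}\eta R_\phi(T)&\le\sum_{t=1}^T\big[\eta\langle g_t,x_t-x_{t+1}\rangle+\ell_t(x_{t+1})-\ell_t(x^*)\big]\\&\le\eta^2\operatorname{tr}(S_T)+\sum_{t=1}^T\big[u_t-\ell_t(x^*)\big].\end{aligned}\tag{9}$$

The first line uses $f_t(x_t)-f_t(x^*)\le\langle g_t,x_t-x^*\rangle$ and $\varphi(x_1)\le\varphi(x_{T+1})$. The second uses (7) with $v=(x_t-x_{t+1})/\eta$, multiplied by $\eta^2$.

**Proof of Proposition 2** By (6) and $\delta\ge L/2$, we have $M_t=S_{t-1}+\frac12\Delta_t\preceq H_{t-1}\preceq H_t$. Inequality (8) also holds for $t=0$, because $x_1=0$ and $F_0(x)=\frac\delta2\|x\|_2^2$. So for every $t\ge1$,

$$F_t(x_{t+1})\ge\ell_t(x_{t+1})+F_{t-1}(x_{t+1})\ge u_t+F_{t-1}(x_t).$$

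Summing over $t$ and using $F_0(x_1)=0$ gives

$$\sum_{t=1}^Tu_t\le F_T(x_{T+1})\le F_T(x^*)=\sum_{t=1}^T\ell_t(x^*)+\tfrac12\|x^*\|_{H_T}^2.$$

Substitute this into (9) and divide by $\eta$. ∎

**Proof of Proposition 3** By (6), we have $M_t=S_t-\frac12\Delta_t\preceq H_t$, so $u_t\le F_t(x_{t+1})$. Inequality (8) at $x=x^*$, together with $H_t=\Delta_t+H_{t-1}$, gives

$$u_t-\ell_t(x^*)\le\tfrac12\|x^*-x_t\|_{\Delta_t}^2+\tfrac12\|x^*-x_t\|_{H_{t-1}}^2-\tfrac12\|x^*-x_{t+1}\|_{H_t}^2.$$

Summed over $t$, the last two terms telescope to at most $\frac12\|x^*-x_1\|_{H_0}^2=\frac\delta2\|x^*\|_2^2$. Substitute this into (9) and divide by $\eta$. ∎

## Appendix B. Examples Concerning the Hypotheses

These examples are not part of the proof. In each of them $d=1$, so the diagonal and full algorithms coincide, and $\eta=1$.

### B.1 Mirror Descent Needs a Term in $\delta$

Fix $\delta>0$ and put $\varepsilon=\delta/9$. Take $\mathcal X=[0,1]$, $\varphi=0$, $x^*=1$, $T=9$ and $f_t(x)=-\varepsilon x$. Each step of update (4) has length at most $\varepsilon/\delta=1/9$, so $x_t\le(t-1)/9$ and

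$$R_\phi(9)=\varepsilon\sum_{t=1}^9(1-x_t)\ge5\varepsilon.$$

Here $D=1$ and $\operatorname{tr}(S_9)=3\varepsilon$. Without its first term, the right side of (5) is only $4.5\varepsilon$.

### B.2 The Threshold $L/2$ Is Optimal

Fix $0<\delta<1/2$. Take $\mathcal X=\mathbb R$, $\varphi=0$, $x^*=0$ and $T=n+1$. Let $f_t(x)=-x/n$ for $t\le n$ and $f_{n+1}(x)=x$, so that $L=1$. Update (3) gives $x_{t+1}=t/(n\delta+\sqrt t)$ for $0\le t\le n$. Therefore

$$R_\phi(T)=x_{n+1}-\frac1n\sum_{t=1}^nx_t\ge\frac1{\delta+n^{-1/2}}-\frac1{2\delta}.$$

As $n\to\infty$, this lower bound tends to $1/(2\delta)>1$. The right side of (5) is $\sqrt{1+1/n}$, which tends to $1$. So (5) fails for large $n$.

### B.3 The Initial Point

The assumption that $x_1$ minimizes $\varphi$ enters only in (9). Without it, all our bounds hold with $\varphi(x_1)-\varphi(x_{T+1})$ added. Some correction is then necessary, in the original statements as well as ours. For $\mathcal X=[0,1]$, $T=1$, $f_1=0$, $\varphi(x)=-Kx$ and $x^*=1$, the regret is $K$, while none of the uncorrected bounds depends on $K$.
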